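\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ys}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal excess-of-loss reinsurance for stochastic factor risk models under bounded risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
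\maketitle

\begin{abstract}
\noindent
We consider dynamic excess-of-loss reinsurance when an observed exogenous Markov factor drives the claim intensity, the claim sizes and the premia. For exponential utility, Brachetta and Ceci (2019) proved a verification theorem which presupposes a bounded classical solution of a backward equation. We remove this hypothesis and allow any utility on the real line whose absolute risk aversion lies in a bounded interval $[\eta_1,\eta_2]$, $\eta_1\ge0$. Besides basic integrability of the intensity and the premia, we require that the loading of the marginal layer grows at exponential rate at most $\eta_1$ on an explicit range of retentions. This condition is void for exponential utility and always holds under the expected value principle. Wherever the value function is finite, it inherits the risk aversion bounds, solves the Hamilton-Jacobi-Bellman equation in mild form, and is attained by a feedback strategy. If the factor is a nondegenerate diffusion, the data are locally H\"older and the loading grows more slowly than marginal utility, then finiteness at one point makes the value function a classical solution at all later times. Two examples show that the condition on the loading cannot be dropped and that the rate $\eta_1$ cannot be raised.
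\end{abstract}

\noindent\textbf{\textit{Keywords:}} excess-of-loss reinsurance, stochastic factor model, general utility, Hamilton-Jacobi-Bellman equation, classical solution.\\
\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G57, 49L12.

\section{Introduction}

This paper concerns an insurer who adjusts the retention level of an excess-of-loss treaty over time, in order to maximize the expected utility of terminal wealth. For Cram\'er-Lundberg claims and exponential utility the problem was solved in \cite{ZRZ}. In \cite{BCa} the intensity, the claim sizes and the premia depend on a diffusion factor. The main result there, Theorem 5.1,\footnote{Numbers refer to the arXiv version.} identifies the value function, provided that a backward equation has a bounded classical solution with polynomially growing gradient. It also uses an exponential moment of the claims, and its optimal strategy comes from a strict convexity hypothesis. Classical solutions of related linear equations are constructed in \cite{HS}, \cite{BCb} and \cite{CF}. Later works replace the differential equation by a backward stochastic one and reach partial information or contagion, under exponential moment conditions: see \cite{BC20}, \cite{BCCS} and \cite{CC}.

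All these control problems have exponential utility, so wealth factors out of the Hamilton-Jacobi-Bellman (HJB) equation. Less is known for other preferences. Proportional contracts are treated by duality in \cite{Touzi}, \cite{LM} and \cite{Mnif}. Under the expected value principle, \cite{MY} derived from the HJB equation a dynamic version of the deductible rule of \cite{Arrow}. The closest work with a factor and a general utility is \cite{BS}, which replaces the claims by a diffusion approximation. There the value function is a viscosity solution, while optimality is proved assuming that it is classical and that the feedback equation is solvable.

Our aim is to prove such properties, instead of assuming them, in the jump model of \cite{BCa}. We take a utility with absolute risk aversion in $[\eta_1,\eta_2]$, and a premium which satisfies a slope condition (Assumption~\ref{a:slope}). Theorem~\ref{t:main} solves the problem wherever the value is finite, for measurable and possibly unbounded data. Theorem~\ref{t:classical} gives a classical solution under ellipticity, local H\"older conditions and a growth condition on the loading. When $\eta_1=\eta_2$ the slope condition is void, and Corollary~\ref{c:exp} gives the value formula and the optimal strategy of \cite{BCa} without the three hypotheses recalled above. To our knowledge, both theorems are new for non-exponential utilities. We do not treat risky investment, hidden factors, self-excitation or unbounded risk aversion.

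The difficulty is that excess-of-loss treaties do not form a convex set and the premium is nonlinear, so that even concavity in wealth is in doubt. The key is Proposition~\ref{p:step}: under the slope condition, a suitable one-step Bellman operator preserves both risk aversion bounds exactly. Inheritance of bounds on relative risk aversion is known for convex investment problems from \cite{KS}. Approximation by a jump chain is a standard device, see \cite{KD}, and discontinuous feedbacks are handled in the spirit of \cite{Fil}.

Section~\ref{s:model} sets up the model and Section~\ref{s:hjb} the HJB equation. Section~\ref{s:strategy} studies the optimal retention, Section~\ref{s:ver} contains the main theorems, and Section~\ref{s:ex} gives two counterexamples. Two technical proofs are in the Appendix.

\section{Model formulation}\label{s:model}

Fix a horizon $T>0$ and a Polish space $\Ys$. For each starting point $(t,y)\in[0,T]\times\Ys$ we are given a probability space with a filtration $\{\F_s\}_{s\in[t,T]}$ satisfying the usual conditions. Expectation is denoted by $\E_{t,y}$, or simply $\E$. The space carries an adapted c\`adl\`ag factor $Y$ with $Y_t=y$, and an adapted marked point process of claims with counting measure $m(ds,dz)$ on $(t,T]\times(0,\infty)$.

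The data are Borel functions: the intensity $\lambda(t,y)\ge0$, the claim size distribution $F(t,y,dz)$ with tail $\bar F$, the insurance premium rate $c(t,y)\ge0$, and the reinsurance premium rate $q(t,y,\alpha)\ge0$ for the retention $\alpha\in[0,\infty]$. We write
\[
G(t,y,z)=\lambda(t,y)\bar F(t,y,z),\qquad q_0(t,y)=q(t,y,0),\qquad I_s=\int_t^s c(s',Y_{s'})\,ds'.
\]

\begin{Assumption}\label{a:factor}
\begin{enumerate}
\item The law of $Y$ is Borel in $(t,y)$, and $Y$ is strong Markov with respect to $\{\F_s\}$ with this family of laws.
\item The dual predictable projection of $m$ in the filtration $\{\F_s\vee\sigma(Y)\}$ is
$\nu(ds,dz)=\lambda(s,Y_s)F(s,Y_s,dz)\,ds$.
\item For each starting point, $\int_t^T(\lambda+q_0)(s,Y_s)\,ds<\infty$ a.s.\ and $g(t,y)\doteq\E_{t,y}[I_T]<\infty$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{a:premium}
There is a Borel function $p\ge0$ such that
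\[
q(t,y,\alpha)=q_0(t,y)-\int_0^\alpha p(t,y,z)\,G(t,y,z)\,dz,\qquad\alpha\in[0,\infty].
\]
\end{Assumption}

We call $p$ the \emph{loading}. It is the price of the layer $[z,z+dz]$ divided by its expected loss.

\begin{Remark}
The model of \cite{BCa}, with its standing conditions read at each starting point, satisfies these assumptions. There $G>0$ and $q$ is smooth and nonincreasing in $\alpha$, so $p=-q_\alpha/G$. The factor is the unique strong solution of a stochastic differential equation driven by an $\{\F_s\}$-Brownian motion, which gives item 1 \citep[Chapter 21]{Kal}. For item 2, let $\xi\ge0$ be bounded and $\sigma(Y)$-measurable. By Brownian martingale representation, $\xi_s=\E[\xi\mid\F_s]$ is continuous, hence predictable. For predictable $H\ge0$ this gives
\[
\E\Bigl[\xi\iint H\,dm\Bigr]=\E\iint\xi_sH\,dm=\E\iint\xi_sH\,d\nu=\E\Bigl[\xi\iint H\,d\nu\Bigr],
\]
and a monotone class argument concludes.
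\end{Remark}

A \emph{strategy} is any $\{\F_s\}$-predictable process $\alpha$ with values in $[0,\infty]$. With interest rate $r\in\R$, the wealth started from $x$ follows
\[
dX_s^\alpha=\bigl[rX^\alpha_s+c(s,Y_s)-q(s,Y_s,\alpha_s)\bigr]ds-\int_0^\infty(z\wedge\alpha_s)\,m(ds,dz).
\]
Multiply wealth, claims, retentions and premia at time $s$ by $e^{r(T-s)}$. This gives a model of the same form with $r=0$, the same terminal wealth, and loading $p(s,y,ze^{-r(T-s)})$. \emph{We therefore take $r=0$}, unless stated otherwise. For $r\ne0$, all the assumptions refer to the rescaled data.

\begin{Definition}
Fix $0\le\eta_1\le\eta_2<\infty$ with $\eta_2>0$. We denote by $\K$ the class of functions $f\in C^1(\R)$ with $f'>0$ and
\[
e^{\eta_1z}\le f'(x-z)/f'(x)\le e^{\eta_2z}\qquad\forall x\in\R,\ z\ge0 .
\]
Equivalently, $f'$ is positive and locally Lipschitz, and $\eta_1\le-f''/f'\le\eta_2$ a.e.
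\end{Definition}

The utility is a function $U\in\K$, normalized by $U(0)=0$ and $U'(0)=1$, so that $U(x)\le x$. Examples are exponential utilities, their finite mixtures, and the SAHARA utilities of \cite{CPV}. The value function is
\[
v(t,x,y)\doteq\sup_\alpha\E_{t,y}\bigl[U(X_T^\alpha)\bigr]\in[-\infty,\infty).
\]
It is dominated by $u(t,x,y)\doteq\E_{t,y}[U(x+I_T)]$, and $U(x)\le u\le x+g$.

Finally, for $i=1,2$ let
\[
\Psi_i^\alpha(t,y)\doteq q(t,y,\alpha)+\int_0^\alpha e^{\eta_iz}G(t,y,z)\,dz .
\]
This is the function minimized in \cite{BCa} by an insurer with constant risk aversion $\eta_i$. It is continuous from $[0,\infty]$ to $[0,\infty]$. Let $\alpha_-(t,y)$ be the smallest minimizer of $\Psi_2$, and $\alpha_+(t,y)$ that of $\Psi_1$. Both are Borel. Since $\Psi_2-\Psi_1$ is nondecreasing in $\alpha$, we have $\alpha_-\le\alpha_+$.

\begin{Assumption}[Slope condition]\label{a:slope}
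For each $(t,y)$, the function $z\mapsto e^{-\eta_1z}p(t,y,z)$ is nonincreasing on $(\alpha_-(t,y),\alpha_+(t,y))$.
\end{Assumption}

The interval is empty when $\eta_1=\eta_2$. Assumptions~\ref{a:factor}--\ref{a:slope} are in force until Section~\ref{s:ex}.

\section{HJB formulation}\label{s:hjb}

For $f\in\K$, dropping $(t,y)$ from the notation, set
\begin{align*}
\Ham^\alpha f(x)&\doteq-q(\alpha)f'(x)+\lambda\int_0^\infty[f(x-z\wedge\alpha)-f(x)]\,F(dz)\\
&=-q(\alpha)f'(x)-\int_0^\alpha f'(x-z)G(z)\,dz ,
\end{align*}
and $\Ham f\doteq\max_{\alpha\in[0,\infty]}\Ham^\alpha f$. The maximum exists because $\alpha\mapsto\Ham^\alpha f(x)$ is continuous with values in $[-\infty,0]$. Note that $-q_0f'\le\Ham f\le0$. If $Y$ has generator $\Lo^Y$, the HJB equation reads
\begin{equation}\label{e:hjb}
v_t+\Lo^Yv+c\,v_x+\Ham v=0,\qquad v(T,x,y)=U(x).
\end{equation}

We first collect the properties of $\K$. Put $e_i(\xi)=\int_0^\xi e^{-\eta_iz}dz$ and $\kappa=1/e_2(1)$, and note that
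\begin{equation}\label{e:cocycle}
e_i(\xi+\xi')=e_i(\xi)+e^{-\eta_i\xi}e_i(\xi').
\end{equation}

\begin{Lemma}\label{l:K}
\begin{enumerate}
\item A function $f:\R\to\R$ is in $\K$ if and only if for every $x$ there is $\sigma>0$ with
\begin{equation}\label{e:tangent}
f(x)+\sigma e_2(\xi)\le f(x+\xi)\le f(x)+\sigma e_1(\xi)\qquad\forall\xi\in\R .
\end{equation}
In this case $\sigma=f'(x)$, and $f$ is concave as a function of $e_1(x)$.
\item If $f\in\K$ and $z\ge0$, then $f'(x-z)-f'(x)\le\eta_2[f(x)-f(x-z)]$. If also $f(x)\le x+\gamma$ for all $x$, then $f'(x)\le\kappa[1+x+\gamma-f(x)]$.
\item Integrable mixtures of elements of $\K$ are in $\K$, and may be differentiated under the integral sign.
\item If $f_k\in\K$ converge pointwise to a finite nonconstant $f$, then $f\in\K$ and $f_k'\to f'$ locally uniformly. Moreover, if $x_k\to x$, then $\Ham f_k(x_k)\to\Ham f(x)$, and $\limsup_k\Ham^\alpha f_k(x_k)\le\Ham^\alpha f(x)$ for every $\alpha$.
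\end{enumerate}
\end{Lemma}

\begin{proof}
For $f\in\K$, integration gives \eqref{e:tangent}. Conversely, \eqref{e:tangent} gives $f'(x)=\sigma$. By \eqref{e:cocycle} it also shows that $f$ is concave in $e_1(x)$ and convex in $e_2(x)$. Hence $f'e^{\eta_1x}$ is nonincreasing and $f'e^{\eta_2x}$ is nondecreasing, that is $f\in\K$.

Item 2 follows from $-f''\le\eta_2f'$ and from $f'(x)\le\kappa[f(x+1)-f(x)]$. The latter bound also allows us to integrate \eqref{e:tangent}, which proves item 3.

In item 4, the same bound makes the $f_k'$ locally bounded and equi-Lipschitz, which gives the first claim. For finite $\alpha$ we have $\Ham^\alpha f_k(x_k)\to\Ham^\alpha f(x)$, so $\liminf\Ham f_k(x_k)\ge\Ham f(x)$. If $\alpha_k\to\alpha$ in $[0,\infty]$, Fatou's lemma gives $\limsup\Ham^{\alpha_k}f_k(x_k)\le\Ham^\alpha f(x)$. Apply this to constant sequences and to subsequences of maximizers.
\end{proof}

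In particular $u(t,\cdot,y)\in\K$, and Jensen's inequality gives
\begin{equation}\label{e:ux}
e^{-\eta_2g}\,U'(x)\le u_x=\E[U'(x+I_T)]\le U'(x).
\end{equation}
By item 2, a random variable $X\le x+I_T$ with $\E[U(X)]>-\infty$ satisfies $\E[U'(X)]<\infty$.

\begin{Remark}
Allowing only finite retentions, as in \cite{BCa}, does not change $v$. Choose a finite Borel $N$ with $q(\cdot,N)\le q(\cdot,\infty)+\varepsilon$. Replacing $\alpha_s$ by $\alpha_s\wedge N(s,Y_{s-})$ lowers terminal wealth by at most $\varepsilon T$. Now let $\varepsilon\to0$ and use \eqref{e:tangent}.
\end{Remark}

\begin{Definition}
Two Borel functions $w,h:[0,T]\times\R\times\Ys\to\R$ form a \emph{mild pair} if $w(t,\cdot,y)\in\K$,
\[
0\le h(t,x,y)\le h(t,x-z,y)\le e^{\eta_2z}h(t,x,y)\qquad\forall z\ge0,
\]
and, for all $(t,x,y)$,
\begin{equation}\label{e:pair}
w(t,x,y)=u(t,x,y)-\E_{t,y}\int_t^Th(s,x+I_s,Y_s)\,ds .
\end{equation}
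We call $w$ a \emph{mild solution} of \eqref{e:hjb} if $(w,-\Ham w)$ is a mild pair.
\end{Definition}

The inequalities for $h=-\Ham w$ are automatic, since each $-\Ham^\alpha w$ is an integral of translates of $w_x$ against a positive measure.

We need a substitute for It\^o's formula. An \emph{outflow} is a process
\[
D_s=\int_t^sa_{s'}\,ds'+\int_t^s\!\!\int_0^\infty H_{s'}(z)\,m(ds',dz),\qquad D_T<\infty,
\]
with predictable $a,H\ge0$. Given $D$, we put $X=x+I-D$ and
\[
\Lo^D_sw\doteq-a_sw_x(s,X_{s-},Y_s)+\lambda(s,Y_s)\!\int_0^\infty\!\bigl[w(s,X_{s-}-H_s(z),Y_s)-w(s,X_{s-},Y_s)\bigr]F(s,Y_s,dz).
\]
This is nonpositive. For the outflow of a strategy, $X=X^\alpha$ and $\Lo_s^Dw=\Ham^{\alpha_s}w(s,X_s,Y_s)$ for a.e.\ $s$. For $j>0$, the process $D\wedge j$ is the outflow with coefficients $a_s\one_{\{D_{s-}<j\}}$ and $H_s(z)\wedge(j-D_{s-})^+$. We call it \emph{truncated}.

\begin{Lemma}\label{l:dynkin}
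Let $(w,h)$ be a mild pair and $D$ a truncated outflow. For every stopping time $\tau\in[t,T]$,
\begin{equation}\label{e:dynkin}
\E[w(\tau,X_\tau,Y_\tau)]=w(t,x,y)+\E\int_t^\tau\bigl[h(s,X_s,Y_s)+\Lo^D_sw\bigr]ds ,
\end{equation}
and each term is integrable.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:dynkin}.
\end{proof}

\begin{Lemma}\label{l:limit}
Let $(w,h)$ be a mild pair, $D$ any outflow, and $\sigma_k=\inf\{s:D_s\ge k\}\wedge T$.
\begin{enumerate}
\item Formula \eqref{e:dynkin} holds in $[-\infty,\infty)$ for $\tau=\sigma_k$, and
$\limsup_k\E[w(\sigma_k,X_{\sigma_k},Y_{\sigma_k})]\le\E[U(X_T)]$.
\item If $h\le K'u_x$ for a constant $K'$, and $\E[U(X_T)]>-\infty$, then \eqref{e:dynkin} holds for $\tau=T$. Moreover $\E\int_t^Tu_x(s,X_s,Y_s)\,ds\le T\,\E[U'(X_T)]<\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{l:dynkin} to $D\wedge j$ with $j>k$. The wealth before $\sigma_k$ does not depend on $j$, so neither does the term with $h$. The other two random terms decrease as $j\to\infty$, and monotone convergence gives the formula. Since $w\le u$,
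\[
w(\sigma_k,X_{\sigma_k},Y_{\sigma_k})\le x+\E[I_T\mid\F_{\sigma_k}].
\]
Almost surely $\sigma_k=T$ for large $k$. Fatou's lemma, applied to the difference of the two sides, completes item 1.

For any stopping time $\sigma$ we have $X_\sigma+I_T-I_\sigma\ge X_T$. Hence, at $(\sigma,X_\sigma,Y_\sigma)$,
\[
u\ge\E[U(X_T)\mid\F_\sigma],\qquad u_x\le\E[U'(X_T)\mid\F_\sigma].
\]
In item 2, \eqref{e:pair} gives $w\ge u-K'Tu_x$. So the variables $w(\sigma_k,X_{\sigma_k},Y_{\sigma_k})$ are uniformly integrable, and $h(s,X_s,Y_s)$ is integrable on $[t,T]\times\Omega$. Let $k\to\infty$.
\end{proof}

\section{Optimal reinsurance strategy}\label{s:strategy}

We now maximize $\Ham^\alpha f(x)$ for $f\in\K$. By Assumption~\ref{a:slope}, the function
\[
\Theta(x,z)\doteq\log\frac{p(z)f'(x)}{f'(x-z)}\in[-\infty,\infty)
\]
is nonincreasing in $z\in(\alpha_-,\alpha_+)$. With $|\cdot|$ for Lebesgue measure, define
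\[
\alpha^\flat=\alpha_-+\bigl|\{z\in(\alpha_-,\alpha_+):\Theta>0\}\bigr|,\qquad
\alpha^\sharp=\alpha_-+\bigl|\{z\in(\alpha_-,\alpha_+):\Theta\ge0\}\bigr|.
\]

\begin{Proposition}\label{p:max}
Every $\alpha\in[\alpha^\flat,\alpha^\sharp]$ maximizes $\Ham^\alpha f(x)$ over $[0,\infty]$.
\end{Proposition}

\begin{proof}
We have
\begin{equation}\label{e:layers}
\Ham^\alpha f(x)=-q_0f'(x)+\int_0^\alpha[p(z)f'(x)-f'(x-z)]G(z)\,dz .
\end{equation}
For $\alpha<\alpha_-$ this gives $\Ham^{\alpha_-}f-\Ham^\alpha f\ge f'(x)(\Psi_2^\alpha-\Psi_2^{\alpha_-})\ge0$. For $\alpha>\alpha_+$ it gives $\Ham^\alpha f-\Ham^{\alpha_+}f\le f'(x)(\Psi_1^{\alpha_+}-\Psi_1^\alpha)\le0$. On $(\alpha_-,\alpha_+)$ the bracket in \eqref{e:layers} has the sign of $\Theta$.
\end{proof}

The maximizer may be discontinuous in $x$. The feedback equation can nevertheless be solved.

\begin{Proposition}\label{p:loop}
Let $w$ be Borel, with $w(s,\cdot,y)\in\K$ for all $(s,y)$. From every $(t,x,y)$ there is a strategy with $\alpha_s\in[\alpha^\flat,\alpha^\sharp]$ for all $s$, the endpoints being computed from $w$ at $(s,X^\alpha_{s-},Y_{s-})$. In particular $\Ham^{\alpha_s}w=\Ham w$ at $(s,X_s^\alpha,Y_s)$ for a.e.\ $s$.
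\end{Proposition}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

We come to the key step. Suppose that $\lambda+q_0\le n$, take $\delta\in(0,1]$, and let $\rho=n+1/\delta$. We replace the continuous premium by a lump sum $\ell(\alpha)$ paid at rate $1/\delta$, where
\begin{equation}\label{e:lump}
\int_0^{\ell(\alpha)}e^{\eta_1z}\,dz=\delta\,q(\alpha).
\end{equation}
Let $Z$ have law $F$. Let $J^\alpha$ equal $\ell(\alpha)$ with probability $1/(\rho\delta)$, equal $Z\wedge\alpha$ with probability $\lambda/\rho$, and vanish otherwise. The alternative is drawn independently of $Z$, and the same draws serve for all $\alpha$. Define
\[
Sf(x)\doteq\max_{\alpha\in[\alpha_-,\alpha_+]}\E[f(x-J^\alpha)],\qquad
\varepsilon_\delta\doteq\frac{e^{\eta_2n\delta}-1}{\eta_2\delta}-n,\qquad K\doteq\eta_2(n+\varepsilon_1).
\]
Note that $\varepsilon_\delta\downarrow0$ as $\delta\downarrow0$.

\begin{Proposition}\label{p:step}
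If $f\in\K$, then $Sf\in\K$, and
\begin{equation}\label{e:step}
\Ham f-\varepsilon_\delta f'\le\rho(Sf-f)\le\Ham f,\qquad f'\le(Sf)'\le(1+K/\rho)f' .
\end{equation}
\end{Proposition}

\begin{proof}
We have
\begin{equation}\label{e:onestep}
\rho\bigl(\E[f(x-J^\alpha)]-f(x)\bigr)=-\frac1\delta\int_0^{\ell(\alpha)}f'(x-z)\,dz-\int_0^\alpha f'(x-z)G(z)\,dz .
\end{equation}
By \eqref{e:lump} and $\ell\le\delta q$, the first term on the right lies between $-(q(\alpha)+\varepsilon_\delta)f'(x)$ and $-q(\alpha)f'(x)$. Together with Proposition~\ref{p:max}, this proves the first pair of inequalities.

Fix $x$. Put $\Gamma(z)=f'(x-z)e^{-\eta_1z}$, which is nondecreasing, and $\tilde p(z)=p(z)e^{-\eta_1z}$. The right side of \eqref{e:onestep} is locally absolutely continuous in $\alpha$, with derivative $G(z)e^{\eta_1z}\vartheta(z)$ at $\alpha=z$, where
\[
\vartheta(z)=\Gamma(\ell(z))\,\tilde p(z)-\Gamma(z).
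\]
Both $\ell$ and $\tilde p$ are nonincreasing on $(\alpha_-,\alpha_+)$, hence so is $\vartheta$. Choose $\alpha\in[\alpha_-,\alpha_+]$ with $\vartheta>0$ on $(\alpha_-,\alpha)$ and $\vartheta\le0$ on $(\alpha,\alpha_+)$. This $\alpha$ attains $Sf(x)$. Letting the argument of $\vartheta$ tend to $\alpha$, and using the monotonicity of $\tilde p$, we get
\begin{equation}\label{e:foc}
\Gamma(\ell(\alpha))\tilde p(z)\ge\Gamma(\alpha)\ \text{ on }(\alpha_-,\alpha),\qquad
\Gamma(\ell(\alpha))\tilde p(z)\le\Gamma(\alpha)\ \text{ on }(\alpha,\alpha_+).
\end{equation}
If $\alpha=\infty$, then $\Gamma(\alpha)$ is understood as a limit.

Let $\sigma=\E[f'(x-J^\alpha)]$. By Lemma~\ref{l:K}(2) and the part already proved,
\[
f'(x)\le\sigma\le f'(x)+\eta_2[f(x)-Sf(x)]\le(1+K/\rho)f'(x).
\]
It remains to check \eqref{e:tangent} for $Sf$ with this $\sigma$. The lower bound is immediate:
\[
Sf(x+\xi)\ge\E[f(x+\xi-J^\alpha)]\ge Sf(x)+\sigma e_2(\xi).
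\]
For the upper bound, take any $\beta\in[\alpha_-,\alpha_+]$. Apply \eqref{e:tangent} to $f$ at the point $x-J^\alpha$, and use \eqref{e:cocycle}:
\[
\E[f(x+\xi-J^\beta)]\le Sf(x)+\sigma e_1(\xi)+e^{-\eta_1\xi}R,\qquad
R=\E\Bigl[\Gamma(J^\alpha)\int_{J^\beta}^{J^\alpha}e^{\eta_1z}dz\Bigr].
\]
By \eqref{e:lump},
\[
\rho R=\Gamma(\ell(\alpha))\,[q(\alpha)-q(\beta)]+\lambda\,\E\Bigl[\Gamma(Z\wedge\alpha)\int_{Z\wedge\beta}^{Z\wedge\alpha}e^{\eta_1z}dz\Bigr].
\]
If $\beta>\alpha$, the inner integral vanishes unless $Z>\alpha$, so that
\[
\rho R=\int_\alpha^\beta\bigl[\Gamma(\ell(\alpha))\tilde p(z)-\Gamma(\alpha)\bigr]e^{\eta_1z}G(z)\,dz .
\]
If $\beta<\alpha$, the inner integral is nonnegative and $\Gamma(Z\wedge\alpha)\le\Gamma(\alpha)$, so that
\[
\rho R\le\int_\beta^\alpha\bigl[\Gamma(\alpha)-\Gamma(\ell(\alpha))\tilde p(z)\bigr]e^{\eta_1z}G(z)\,dz .
\]
In both cases $R\le0$ by \eqref{e:foc}. Maximizing over $\beta$ completes the proof.
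\end{proof}

\subsection{Expected value principle}

Here $q(\alpha)=(1+\theta)\lambda\int(z-\alpha)^+F(dz)$ with $\theta>0$, and claims have finite mean. Then $p\equiv1+\theta$, so Assumption~\ref{a:slope} holds for every $U\in\K$. If $G>0$ everywhere and $\eta_1>0$, then \eqref{e:layers} has a unique maximizer, determined by $f'(x-\alpha)=(1+\theta)f'(x)$. This is the marginal rule of \cite{Arrow} and \cite{MY}. In this case, once Theorem~\ref{t:main} is proved, every optimal strategy from a point of finite value satisfies, a.e.\ and in the original units,
\[
e^{-r(T-s)}\frac{\log(1+\theta)}{\eta_2}\le\alpha^*_s\le e^{-r(T-s)}\frac{\log(1+\theta)}{\eta_1}.
\]
For $\eta_1=\eta_2$ this is the formula of \cite{ZRZ} and \cite{BCa}.

\subsection{Variance premium principle}

Here $q(\alpha)=\lambda\int\{(z-\alpha)^++\theta[(z-\alpha)^+]^2\}F(dz)$, and claims have finite variance. Then $p=1+2\theta M$, where $M(z)=\E[Z-z\mid Z>z]$. Assumption~\ref{a:slope} holds for every $U\in\K$ if $M$ is nonincreasing, as for exponential claims. For Pareto claims, $\bar F(z)=(1+z/\zeta)^{-k}$ with $k>2$, we have $M=(\zeta+z)/(k-1)$. The assumption then holds as soon as $2\theta\le\eta_1(k-1+2\theta\zeta)$.

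\section{Verification Theorem}\label{s:ver}

Let $\D=\{(t,y):v(t,0,y)>-\infty\}$. For instance, $(t,y)\in\D$ if full reinsurance has finite expected utility. For exponential utility this follows from condition (2.11) of \cite{BCa}.

\begin{Theorem}[Verification Theorem]\label{t:main}
Let $U\in\K$ and let Assumptions~\ref{a:factor}--\ref{a:slope} hold. Then $v$ is Borel, and $v(t,\cdot,y)\equiv-\infty$ outside $\D$. For $(t,y)\in\D$ and $x\in\R$, we have $(s,Y_s)\in\D$ for $ds\otimes d\mathbb P$-a.e.\ $(s,\omega)$, and the following hold.
\begin{enumerate}
\item $v(t,\cdot,y)\in\K$, and
\[
v(t,x,y)=u(t,x,y)+\E\int_t^T\Ham v(s,x+I_s,Y_s)\,ds .
\]
\item For every strategy $\alpha$,
\begin{equation}\label{e:regret}
v(t,x,y)-\E[U(X_T^\alpha)]=\E\int_t^T(\Ham v-\Ham^{\alpha_s}v)(s,X^\alpha_s,Y_s)\,ds\in[0,\infty].
\end{equation}
Thus $\alpha$ is optimal if and only if the integrand vanishes a.e.
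\item There is an optimal strategy $\alpha^*$ with $\alpha_-(s,Y_{s-})\le\alpha^*_s\le\alpha_+(s,Y_{s-})$. Moreover $v_x(t,x,y)=\E[U'(X_T^{\alpha^*})]$.
\end{enumerate}
Finally, a mild solution of \eqref{e:hjb} exists if and only if $\D=[0,T]\times\Ys$, and then $v$ is the largest one.
\end{Theorem}

\begin{proof}
\emph{Step 1: an approximate solution when $\lambda+q_0\le n$.} Let $w_0=u$ and
\[
w_{j+1}(t,x,y)=\E\Bigl[e^{-\rho(T-t)}U(x+I_T)+\int_t^T\rho e^{-\rho(s-t)}Sw_j(s,x+I_s,Y_s)\,ds\Bigr].
\]
The operator $S$ is monotone and $Sf\le f$. Also, $u$ and $u_x$ are martingales along $(s,x+I_s,Y_s)$. Put $K'=(n+\varepsilon_1)e^{KT}$. By induction, Proposition~\ref{p:step} and Lemma~\ref{l:K}(3) show that $w_j(t,\cdot,y)\in\K$, that $w_{j+1}\le w_j$, and that
\begin{equation}\label{e:bounds}
u_x\le\partial_xw_j\le e^{K(T-t)}u_x,\qquad u-K'(T-t)u_x\le w_j\le u .
\end{equation}
Here we use $Sw_j\ge w_j-K'u_x/\rho$ and, with $\tau=T-t$, the identities
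\[
e^{-\rho\tau}+\int_0^\tau(\rho+K)e^{-\rho s}e^{K(\tau-s)}ds=e^{K\tau},\qquad
\int_0^\tau\rho e^{-\rho s}\Bigl(\tau-s+\frac1\rho\Bigr)ds=\tau .
\]
The limit $w^\delta$ of the $w_j$ is in $\K$ and satisfies \eqref{e:bounds}. We have $Sw_j\downarrow Sw^\delta$, because a decreasing limit of upper semicontinuous functions commutes with the maximum over a compact set. So $w^\delta$ is a fixed point of the recursion.

Let $\mu(s)$ and $\tilde\mu(s)$ be the expectations of $w^\delta$ and $Sw^\delta$ at $(s,x+I_s,Y_s)$. By the Markov property, $\mu(s)=e^{-\rho(T-s)}\mu(T)+\int_s^T\rho e^{-\rho(s'-s)}\tilde\mu(s')\,ds'$. Hence $\mu'=\rho(\mu-\tilde\mu)$ a.e. In view of \eqref{e:onestep}, $w^\delta$ and $h^\delta\doteq\rho(w^\delta-Sw^\delta)$ form a mild pair. By \eqref{e:step},
\begin{equation}\label{e:error}
0\le h^\delta+\Ham w^\delta\le\varepsilon_\delta e^{KT}u_x,\qquad h^\delta\le K'u_x .
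\end{equation}

\emph{Step 2: the value function when $\lambda+q_0\le n$.} Apply Lemma~\ref{l:limit}(1) to the strategy given by Proposition~\ref{p:loop} for $w^\delta$. The integrand in \eqref{e:dynkin} is nonnegative, so $w^\delta\le v$. If $\alpha$ is any strategy with finite expected utility, Lemma~\ref{l:limit}(2) and \eqref{e:error} give
\[
\E[U(X_T^\alpha)]\le w^\delta(t,x,y)+\varepsilon_\delta e^{KT}T\,\E[U'(X_T^\alpha)].
\]
Therefore $w^\delta\to v$ as $\delta\to0$. By Lemma~\ref{l:K}(4), $v$ is in $\K$ and satisfies \eqref{e:bounds}, and $h^\delta\to-\Ham v$. By dominated convergence, $v$ is a mild solution. Lemma~\ref{l:limit}(2) then gives \eqref{e:regret} for all strategies with finite expected utility.

\emph{Step 3: truncation.} In the general case let $\one_n=\one_{\{\lambda+q_0\le n\}}$. Replace $\lambda$, $q$ and $m$ by $\one_n\lambda$, $\one_nq$ and $\one_n(s,Y_{s-})m$, and keep $c$. Step 2 applies to this model. Denote its value function by $v^n$ and its wealth by $X^{n,\alpha}$. Then $v^n$ and $h^n\doteq-\one_n\Ham v^n$ form a mild pair.

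For each strategy, $X^{n,\alpha}$ decreases to $X^\alpha$ as $n\to\infty$. Hence $v^n$ decreases to a Borel function $w\ge v$. By Lemma~\ref{l:K}(2),
\begin{equation}\label{e:B}
u_x\le v^n_x\le\kappa B^n,\qquad B^n\doteq1+x+g-v^n\ge1 .
\end{equation}
So $w(t,\cdot,y)$ is either identically $-\infty$ or in $\K$. In the first case $v=w$.

Fix $(t,x,y)$ in the second case. The process
\[
B^n(s,x+I_s,Y_s)=\E\Bigl[1+x+I_T-U(x+I_T)+\int_s^Th^n(s',x+I_{s'},Y_{s'})\,ds'\Bigm|\F_s\Bigr]
\]
is a nonnegative supermartingale with a c\`adl\`ag modification. It increases with $n$ to a process $B_s$, and $B_t<\infty$. The maximal inequality gives $\mathbb P(\operatorname{ess\,sup}_sB_s>R)\le B_t/R$. Thus $w(s,\cdot,Y_s)\in\K$ a.e., and the stopping times
\[
\tau_k=\inf\Bigl\{s:\int_t^sB_{s'}\,(\lambda+q_0)(s',Y_{s'})\,ds'\ge k\Bigr\}\wedge T
\]
are almost surely equal to $T$ for large $k$.

\emph{Step 4: identification of the limit.} Let $D$ be zero or the outflow of a strategy in the original model. Apply Lemma~\ref{l:dynkin} to $(v^n,h^n)$, the outflow $D\wedge j$ and a stopping time $\tau\le\tau_k$. By \eqref{e:B}, the integrand is bounded by $\kappa e^{\eta_2j}(2q_0+j\lambda)B_s$. Let $n\to\infty$, using dominated convergence on the right and monotone convergence on the left. We obtain
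\begin{equation}\label{e:local}
\E[w(\tau,X_\tau,Y_\tau)]=w(t,x,y)+\E\int_t^\tau\bigl[\Lo_s^{D\wedge j}w-\Ham w(s,X_s,Y_s)\bigr]ds,
\end{equation}
where $X=x+I-D\wedge j$.

For a strategy $\alpha$, put $\Delta_s=(\Ham w-\Ham^{\alpha_s}w)(s,X_s^\alpha,Y_s)\ge0$. Take $\tau=\hat\tau_k\doteq\tau_k\wedge\sigma_k$. The proof of Lemma~\ref{l:limit}(1) uses only the truncated formula and $w\le u$, with equality at $T$. It therefore gives
\begin{equation}\label{e:stopped}
\E[w(\hat\tau_k,X^\alpha_{\hat\tau_k},Y_{\hat\tau_k})]=w(t,x,y)-\E\int_t^{\hat\tau_k}\Delta_s\,ds ,
\end{equation}
and, as $k\to\infty$,
\begin{equation}\label{e:lower}
\E[U(X_T^\alpha)]\ge w(t,x,y)-\E\int_t^T\Delta_s\,ds .
\end{equation}
Apply Proposition~\ref{p:loop} to $w$, replaced by $U$ where it is infinite. The resulting strategy $\alpha^*$ has $\Delta=0$ a.e. Hence $v=w$ and $\alpha^*$ is optimal. By \eqref{e:tangent},
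\[
v(t,x+\xi,y)\ge\E[U(X_T^{\alpha^*}+\xi)]\ge v(t,x,y)+e_2(\xi)\,\E[U'(X_T^{\alpha^*})]\qquad\forall\xi\in\R .
\]
This identifies $v_x$ and proves item 3.

\emph{Step 5: the remaining claims.} If $\E[U(X_T^\alpha)]=-\infty$, then \eqref{e:lower} gives \eqref{e:regret}. Otherwise Step 2 yields
\[
\E\int_t^T\one_n\,(\Ham v^n-\Ham^{\alpha_s}v^n)(s,X_s^{n,\alpha},Y_s)\,ds\le v^n(t,x,y)-\E[U(X_T^\alpha)].
\]
Lemma~\ref{l:K}(4) and Fatou's lemma give the inequality opposite to \eqref{e:lower}. This proves item 2.

For item 1, let $\hat\tau_k$ be built from $\alpha^*$, and use \eqref{e:local} with $D=0$ and $\tau=\hat\tau_k$. It suffices to show that $\E[v(\hat\tau_k,x+I_{\hat\tau_k},Y_{\hat\tau_k})]$ tends to $u(t,x,y)$. It is at most $u(t,x,y)$, because $v\le u$. On the other hand,
\[
0\le v(\hat\tau_k,x+I_{\hat\tau_k},Y_{\hat\tau_k})-v(\hat\tau_k,X^{\alpha^*}_{\hat\tau_k},Y_{\hat\tau_k})\longrightarrow U(x+I_T)-U(X_T^{\alpha^*})\quad\text{a.s.}
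\]
By \eqref{e:stopped}, the subtracted term has expectation $v(t,x,y)=\E[U(X_T^{\alpha^*})]$. Fatou's lemma gives the required lower bound.

Finally, let $\tilde w$ be any mild solution. Lemma~\ref{l:limit}(1), applied to the strategy given by Proposition~\ref{p:loop} for $\tilde w$, shows that $\tilde w\le v$.
\end{proof}

For exponential utility we recover Theorem 5.1 and the Feynman-Kac formula of \cite{BCa}, with no differential equation and no condition on the shape of the premium.

\begin{Corollary}\label{c:exp}
Let Assumptions~\ref{a:factor} and~\ref{a:premium} hold, and let $r\in\R$ and $\eta>0$. In the original units, put
$\Psi^\alpha(t,y)=q(t,y,\alpha)+\int_0^\alpha e^{\eta ze^{r(T-t)}}G(t,y,z)\,dz$. Then
\[
\inf_\alpha\E_{t,y}\bigl[e^{-\eta X_T^\alpha}\bigr]=e^{-\eta xe^{r(T-t)}}\,\E_{t,y}\Bigl[\exp\int_t^T\eta e^{r(T-s)}\bigl(\min_\alpha\Psi^\alpha-c\bigr)(s,Y_s)\,ds\Bigr]\in(0,\infty].
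\]
If $\alpha^*(t,y)$ is any Borel minimizer of $\Psi^\alpha(t,y)$ over $[0,\infty]$, then $\alpha^*(s,Y_{s-})$ is optimal.
\end{Corollary}

\begin{proof}
Reduce to $r=0$ and take $\eta_1=\eta_2=\eta$. Assumption~\ref{a:slope} is void, and $\Ham^\alpha f=-\Psi^\alpha f'$ on $\K$. So $\alpha^*(s,Y_{s-})$ is optimal by \eqref{e:regret} if $(t,y)\in\D$, and trivially otherwise. Given $Y$, the measure $m$ is Poisson with intensity $\nu$ \citep[Chapter II, Sections 4 and 6]{JS}. The exponential formula for Poisson measures gives the stated value.
\end{proof}

\begin{Remark}
Let $\varphi$ be a bounded classical solution as in \cite{BCa}, and let their condition (2.11) hold from $(t,y)$. The product of $\varphi(s,Y_s)$ and the exponential above, with $T$ replaced by $s$ as upper limit, is a local martingale. It is dominated by a multiple of $\exp\int_t^T\eta e^{r(T-s)}q_0(s,Y_s)\,ds$, which is integrable. So $\varphi(t,y)$ equals the expectation in Corollary~\ref{c:exp}, which is the statement of their theorem.
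\end{Remark}

We turn to classical solutions.

\begin{Assumption}\label{a:reg}
\begin{enumerate}
\item $\Ys\subseteq\R^d$ is open and connected, and $dY_s=b(s,Y_s)\,ds+\gamma(s,Y_s)\,dW_s$, where $W$ is an $\{\F_s\}$-Brownian motion and $Y$ does not leave $\Ys$. The coefficients are locally H\"older in $(t,y)$ and locally Lipschitz in $y$, and $\gamma\gamma^\top$ is positive definite.
\item For every finite $R$, the maps sending $(t,y)$ to $c(t,y)\in\R$, to $q(t,y,\cdot)\in C([0,R])$ and to $G(t,y,\cdot)\in L^1(0,R)$ are locally H\"older on $[0,T]\times\Ys$.
\item $p(t,y,z)/U'(-z)\to0$ as $z\to\infty$, locally uniformly in $(t,y)$.
\end{enumerate}
\end{Assumption}

\begin{Theorem}\label{t:classical}
In the setting of Theorem~\ref{t:main}, let Assumption~\ref{a:reg} hold, and suppose that $(t_0,y_0)\in\D$ for one point with $t_0<T$. Then $v$ is finite and continuous on $(t_0,T]\times\R\times\Ys$. On $(t_0,T)\times\R\times\Ys$ the derivatives $v_t$, $v_x$, $\nabla_yv$ and $\nabla^2_yv$ exist and are continuous, and \eqref{e:hjb} holds with
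$\Lo^Y=b\cdot\nabla_y+\frac12\operatorname{tr}(\gamma\gamma^\top\nabla_y^2)$.
\end{Theorem}

\begin{proof}
To include the terminal time, extend the model to $(T,T+1)$. There we freeze $b$ and $\gamma$, and set $c=q=\lambda=g=0$ and $v^n=v=U$. Let $\mathcal O=(t_0,T+1)\times\Ys$. We use two facts from linear parabolic theory.

(P1) Let $\phi$ and $\psi$ be locally bounded Borel functions on $\mathcal O$. Suppose that, for every cylinder $Q=(t_1,t_2)\times\text{ball}$ with closure in $\mathcal O$ and exit time $\tau$,
\begin{equation}\label{e:mean}
\phi(t,y)=\E_{t,y}\Bigl[\phi(\tau,Y_\tau)+\int_t^\tau\psi(s,Y_s)\,ds\Bigr],\qquad(t,y)\in Q .
\end{equation}
Then $\phi\in W^{1,2}_{k,\mathrm{loc}}$ for all finite $k$, and $\phi_t+\Lo^Y\phi=-\psi$ a.e. Interior H\"older norms of $\phi$ are controlled by local bounds on $\phi$ and $\psi$. Where $\psi$ is H\"older, $\phi$ is $C^{1,2}$ and the interior Schauder estimates hold. For H\"older sources and continuous boundary data, this is the stochastic representation of the Dirichlet problem \citep[Chapter 6]{Fri}, combined with interior estimates \citep[Chapters IV and VII]{Lie}. Bounded Borel data follow by a monotone class argument, since the interior Sobolev estimates involve only sup norms of the data.

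(P2) Let $\phi\ge0$ be as in (P1), with $|\psi|\le\Lambda\phi$ for a locally bounded function $\Lambda$. Let $(t',y')\in\mathcal O$ and let $\mathcal C\subset(t',T+1)\times\Ys$ be compact. Then $\sup_{\mathcal C}\phi\le N\phi(t',y')$, with $N$ independent of $\phi$ and $\psi$. This is the Harnack inequality of \cite{KrS}, applied along a chain of cylinders.

First apply (P2) to $1+\E_{t,y}\int_t^T(c\wedge k)\,ds$ and let $k\to\infty$. It follows that $g$ is locally bounded on $\mathcal O$, and it satisfies \eqref{e:mean} with source $c$. By \eqref{e:bounds}, each $v^n(\cdot,x,\cdot)$ and $v^n_x(\cdot,x,\cdot)$ is then locally bounded.

Use Lemma~\ref{l:dynkin} with $a_s=c(s,Y_s)\one_{\{s\le\tau\}}$ and $H=0$, so that $X\equiv x$ up to $\tau$. It shows that $v^n(\cdot,x,\cdot)$ satisfies \eqref{e:mean} with source $cv_x^n+\one_n\Ham v^n$. By \eqref{e:B}, $B^n(\cdot,x,\cdot)$ satisfies \eqref{e:mean} with a source bounded by $[c+\kappa(c+q_0)]B^n$.

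By Theorem~\ref{t:main}, $\D$ contains points $(t',y')$ with $t'>t_0$ arbitrarily close to $t_0$. At such a point $B^n$ is bounded in $n$. So (P2) bounds $B^n$ locally on $\mathcal O$, uniformly in $n$. By monotonicity in $x$, both $v$ and $v_x$ are locally bounded on $(t_0,T]\times\R\times\Ys$. Letting $n\to\infty$, we see that $v(\cdot,x,\cdot)$ satisfies \eqref{e:mean} with source $cv_x+\Ham v$.

By (P1), $v$ is locally H\"older in $(t,y)$, with some exponent $\beta$, uniformly for bounded $x$. Since $v\in\K$, the derivative $v_x$ is locally Lipschitz in $x$. Compare $v_x$ with a difference quotient of step $\xi\le1$. For two points $(t,y)$ at distance $\epsilon\le1$, the values of $v_x$ differ locally by at most $N(\xi+\epsilon^\beta/\xi)$. The choice $\xi=\epsilon^{\beta/2}$ shows that $v_x$ is locally H\"older.

By \eqref{e:ux} and \eqref{e:B}, the ratio $v_x(t,x-z,y)/v_x(t,x,y)$ is locally at least a positive multiple of $U'(-z)$. By Assumption~\ref{a:reg}(3), the bracket in \eqref{e:layers} is therefore negative for $z\ge R$, with $R$ locally uniform. So the maximum in $\Ham v$ may be restricted to $\alpha\le R$. Assumption~\ref{a:reg}(2) now shows that $cv_x+\Ham v$ is locally H\"older on $(t_0,T]\times\R\times\Ys$. The last part of (P1) gives the derivatives and the equation. The Schauder estimates are locally uniform in $x$, and $v$ is continuous in $x$, so the derivatives are jointly continuous.
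\end{proof}

\begin{Example}
Let $Y$ be a Cox-Ingersoll-Ross process which does not reach zero, and let $\lambda=y$. Take any fixed claim law with finite mean, both premia from the expected value principle, and a SAHARA utility. Then $U'(-z)$ tends to infinity polynomially, and full reinsurance has finite expected utility. Both theorems apply, although the intensity is unbounded and the claims may have infinite variance.
\end{Example}

\section{Counterexamples}\label{s:ex}

In this section $r=0$, $\lambda=1$, and the data do not depend on $(t,y)$. The first example shows that Theorem~\ref{t:classical} fails without the slope condition, even for smooth data.

\begin{Proposition}
Let $\bar F(z)=e^{-z}$, $q(\alpha)=2(1+\alpha)e^{-\alpha}$, $U'(x)=(1+e^{-x})/2$, and let $c\ge0$ be constant. For no $T>0$ is $v$ a solution of \eqref{e:hjb} in $C([0,T]\times\R)\cap C^1((0,T)\times\R)$.
\end{Proposition}

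Here $\eta_1=0$, $\eta_2=1$, $p(z)=2z$ and $(\alpha_-,\alpha_+)=(0,\infty)$. With a dummy Brownian factor, every hypothesis of Theorem~\ref{t:classical} holds except Assumption~\ref{a:slope}.

\begin{proof}
Changing $c$ translates $x$ by a multiple of $T-t$, so we take $c=2$. Regard $v$ as a function of $\tau=T-t$ and $x$. The equation becomes $v_\tau=\sup_\alpha M^\alpha v$, where
\[
M^\alpha f(x)=\int_0^\alpha[2zf'(x)-f'(x-z)]e^{-z}dz .
\]
Put $\omega=1/(1+e^x)$. For $f=U$ and $0<\alpha<\infty$, the ratio of the positive term to the negative term is
\[
\varrho(x,\alpha)=\frac{2[1-(1+\alpha)e^{-\alpha}]}{(1-\omega)(1-e^{-\alpha})+\omega\alpha}.
\]
It increases strictly in $x$. It tends to $0$ as $\alpha\to0$ or $\alpha\to\infty$, locally uniformly in $x$. Hence $\varrho^*(x)=\max_\alpha\varrho(x,\alpha)$ is continuous and strictly increasing. It is at most $2/(e\omega)$, and it tends to $2$ as $x\to\infty$. So there are $x_0$ and $\alpha_0\in(0,\infty)$ with $\varrho^*(x_0)=\varrho(x_0,\alpha_0)=1$.

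Starting from $x_0$, use the retention $\alpha_0$ until the first claim and $0$ afterwards. This gives
\begin{equation}\label{e:gain}
v(\tau,x_0)-U(x_0)\ge\int_0^\tau e^{-s}M^{\alpha_0}U\bigl(x_0+(2-q(\alpha_0))s\bigr)\,ds>0\qquad(\tau>0).
\end{equation}
If instead $x\le x_0-2T$, wealth never exceeds $x_0$, so $U(X^\alpha)$ is a local supermartingale. It is bounded below by $U(X_T^\alpha-2T)$, which is integrable whenever $U(X_T^\alpha)$ is. Since $\alpha\equiv0$ keeps wealth constant, $v(\tau,x)=U(x)$ for such $x$.

Suppose that $v$ is a classical solution. As a supremum of mixtures of translates of $U$, the function $v(\tau,\cdot)$ is convex in $e_2(x)$. Hence $v_x$ is continuous up to $\tau=0$. Fix $x_1<x_0$ and $\varepsilon>0$ with $(1+\varepsilon)\varrho^*(x_1)\le1-\varepsilon$.

Assume that $v(\tau_1,\cdot)=U$ on $(-\infty,x_1]$ for some $\tau_1<T$. This holds for $\tau_1=0$. For $\tau$ close to $\tau_1$ we then have $|v_x/U'-1|\le\varepsilon$ on $(-\infty,x_1]$, by continuity and the previous paragraph. It follows that $\sup_\alpha M^\alpha v=0$ on this half-line, so $v=U$ there slightly beyond $\tau_1$. By continuity, $v=U$ on $[0,T]\times(-\infty,x_1]$. Letting $x_1\uparrow x_0$ contradicts \eqref{e:gain}.
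\end{proof}

The second example shows that the rate $\eta_1$ in Assumption~\ref{a:slope} cannot be replaced by a larger one.

\begin{Proposition}
Let $\eta_1<\beta<\eta_2$ and $\alpha_0=(\log2+\eta_2-\eta_1)/(\eta_2-\beta)$. Let $c=0$, let all claims equal a constant $z_0>\alpha_0$, and let $p(z)=2e^{\beta z}$ with $q(\infty)=0$. Let $U'(x)=e^{-\eta_1x}$ for $x\ge0$ and $U'(x)=e^{-\eta_2x}$ for $x<0$. Then $v$ is finite, but item 1 of Theorem~\ref{t:main} fails at some point.
\end{Proposition}

\begin{proof}
We have $U(x-q_0(T-t))\le v\le U$. Suppose that item 1 holds everywhere. By Lemma~\ref{l:K}(4), $(v(t,\cdot)-U)/(T-t)\to\Ham U$ as $t\uparrow T$. On $(0,\infty)$ the function $U$ is affine in $e_1(x)$, while $v$ is concave in $e_1(x)$. So $\Ham U$ is concave in $e_1(x)$ there.

By \eqref{e:layers}, the maximum in $\Ham U(1)$ is attained at $\alpha_0$. For $x$ near $1$, the choice $\alpha=\alpha_0+x-1$ gives
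\[
\Ham U(x)\ge\frac2\beta\bigl(e^{\beta(\alpha_0+x-1)}-e^{\beta z_0}\bigr)e^{-\eta_1x}+U(1-\alpha_0)-U(x),
\]
with equality at $x=1$. The right side is a positive multiple of $e^{(\beta-\eta_1)x}$ plus an affine function of $e_1(x)$. Since $\beta>\eta_1$, it is strictly convex in $e_1(x)$. It cannot touch a concave function from below.
\end{proof}

These examples do not show that Assumption~\ref{a:slope} is necessary in each individual model, and we make no such claim.

\appendix
\section{Appendix}\label{app:dynkin}

\begin{proof}[Proof of Lemma~\ref{l:dynkin}]
Let $j$ be the truncation level. Suppose first that $h$ is $C^1$ in $x$, so that $|h_x|\le\eta_2h$. Define the $\sigma(Y)$-measurable field
\[
\Phi(s,\xi)=U(\xi+I_T)-\int_s^Th(s',\xi+I_{s'},Y_{s'})\,ds' .
\]
Both $\Phi$ and $\Phi_\xi\ge0$ are jointly continuous. On $[t,T]\times[x-j,x]$ they are bounded in absolute value by a constant times
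$1+I_T+\int_t^Th(s,x+I_s,Y_s)\,ds$, which is integrable by \eqref{e:pair}.

Let $\sigma$ be a stopping time and let $\xi\in[x-j,x]$ be $\F_\sigma$-measurable. The strong Markov property and \eqref{e:pair} give
\begin{equation}\label{e:proj}
\E[\Phi(\sigma,\xi)\mid\F_\sigma]=w(\sigma,\xi+I_\sigma,Y_\sigma),\qquad
\E[\Phi_\xi(\sigma,\xi)\mid\F_\sigma]=w_x(\sigma,\xi+I_\sigma,Y_\sigma).
\end{equation}
The process $\xi_s=x-D_s$ is absolutely continuous apart from finitely many jumps. The pathwise chain rule yields
\begin{align*}
\Phi(\tau,\xi_\tau)=\Phi(t,x)&+\int_t^\tau\bigl[h(s,X_s,Y_s)-a_s\Phi_\xi(s,\xi_s)\bigr]ds\\
&+\int_t^\tau\!\!\int_0^\infty\bigl[\Phi(s,\xi_{s-}-H_s(z))-\Phi(s,\xi_{s-})\bigr]m(ds,dz).
\end{align*}
The terms containing $a$ and $H$ are nonpositive, and their total size is at most $j\sup\Phi_\xi$. So all terms are integrable. The last integrand is predictable for $\{\F_s\vee\sigma(Y)\}$, so we may replace $m$ by $\nu$ under the expectation. Now use \eqref{e:proj} at $\tau$, at $t$, and at each fixed $s$ inside the time integrals. This gives \eqref{e:dynkin}.

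In general, convolve $U$, $w$ and $h$ in $x$ with a smooth probability kernel supported in $[-\varepsilon,\varepsilon]$. The argument above applies to the convolutions, since it does not use the normalization of $U$. Convolution changes $h$ and $w_x$, hence also $\Lo^Dw$, by factors in $[e^{-\eta_2\varepsilon},e^{\eta_2\varepsilon}]$. It changes $w$ by at most $\varepsilon e^{\eta_2\varepsilon}w_x$, and $w_x(\tau,X_\tau,Y_\tau)$ is integrable by \eqref{e:proj} for the convolutions. Let $\varepsilon\to0$.
\end{proof}

\section{Appendix}\label{app:loop}

\begin{proof}[Proof of Proposition~\ref{p:loop}]
Let $\psi_k(\Theta)=\min\{1,(1+k\Theta)^+\}$. With $\Theta$ computed from $w(s,\cdot,y)$, define
\[
q_k(s,x,y)=q(s,y,\alpha_-)-\int_{\alpha_-}^{\alpha_+}\psi_k(\Theta)\,p\,G\,dz\in[0,q_0].
\]
Where $p>0$, the function $\Theta$ is $\eta_2$-Lipschitz in $x$. So $q_k$ is Lipschitz in $x$ with constant $k\eta_2q_0$. It is also nondecreasing in $k$. If $x_k\to x$, Fatou's lemma gives, for fixed $(s,y)$,
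\begin{equation}\label{e:incl}
q(\alpha^\sharp(x))\le\liminf_kq_k(x_k)\le\limsup_kq_k(x_k)\le q(\alpha^\flat(x)).
\end{equation}

The equation $\dot x_k=c(s,Y_s)-q_k(s,x_k,Y_s)$ with $x_k(t)=x$ has a unique solution, because its Lipschitz constant is a.s.\ integrable. The solution is adapted. By comparison, $x_k$ decreases in $k$. As $0\le q_k\le q_0$, the limit has the form
\[
x_\infty(s)=x+I_s-\int_t^s\hat q_{s'}\,ds' .
\]
We choose $\hat q$ predictable, as an upper limit of left difference quotients.

Evaluate $\alpha^\flat$, $\alpha^\sharp$ and $q$ at $(s,x_\infty(s),Y_{s-})$. By \eqref{e:incl}, Fatou's lemma on intervals and Lebesgue differentiation, $q(\alpha^\sharp)\le\hat q_s\le q(\alpha^\flat)$ for a.e.\ $s$. Let $\alpha_s$ be the smallest $\alpha\in[\alpha^\flat,\alpha^\sharp]$ with $q(\alpha)\le\hat q_s$, and let $\alpha_s=\alpha^\sharp$ if there is none. This process is predictable. Since $q$ is continuous and nonincreasing in $\alpha$, we have $q(\alpha_s)=\hat q_s$ for a.e.\ $s$. Hence $X^\alpha=x_\infty$ before the first claim.

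Use $\alpha$ up to and including that claim, and restart the construction from the new wealth. By Assumption~\ref{a:factor} there are finitely many claims, so this defines the strategy on $[t,T]$. The last assertion follows from Proposition~\ref{p:max}.
\end{proof}

\end{document}
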